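# Ensembles with the 2×2 blocks of the q-generalized family and a different level density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-generalized ensembles of Bertuola, Bohigas and Pato depend on the size $N$ and a parameter $\lambda$. For every $\lambda>0$ we construct an orthogonal invariant ensemble in which each row and each $2\times2$ principal block has exactly the same distribution as in theirs. When $\lambda/N$ has a finite limit, its normalized spectrum tends to an explicit law that is not the semicircle. No such example exists if $|\lambda|/N\to\infty$, nor, for any $\lambda$, with $4\times4$ blocks. For general invariant stable ensembles, no fixed block size determines the level density.

---

The Gaussian orthogonal ensemble (GOE) is invariant under changes of basis and has independent elements. By the theorem of Porter and Rosenzweig it is essentially the only real ensemble with both properties [1], so an invariant ensemble with heavy tails must have dependent elements. A basic example is the $q$-family, obtained from the Tsallis entropy by Bertuola, Bohigas and Pato [2] and by Toscano, Vallejos and Tsallis [3]. Two kinds of argument appear in Ref. [2]. The first represents the ensemble as a GOE with a random scale. The second computes the distribution of one element and the correlation of two, and uses them to predict the spectrum and to infer stability under addition.

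This letter examines how far the second argument can be carried when the distributions of the elements are known *exactly*, for every $N$. The main result is an invariant ensemble with the rows and $2\times2$ principal blocks of the $q$-ensemble but, for $\lambda=O(N)$, a different level density. At $\lambda=1/2$ all its elements are Cauchy variables, yet for large $N$ it is not stable. The range of $\lambda$ is optimal, and no such example has matching $4\times4$ blocks. The latter fact follows from spherical symmetry alone, without independence or moments. Stability cannot replace that symmetry: we also give pairs of stable ensembles with equal blocks of any prescribed size and different level densities.

The closest earlier work is that of Meckes and Meckes [4]. They showed that *approximately* Gaussian marginals are compatible with almost any spectrum, which leaves exact agreement undecided. At the other extreme, the joint law of all $N$ diagonal elements determines an invariant ensemble, a fact used by Kieburg and Zhang to classify the stable Hermitian ones [5]. Generating-function criteria for convergence of the spectrum [6] use derivatives in arbitrarily many variables and require moments. Our four-element result is a relative of Schoenberg's theorem and of related characterizations of Gaussian mixtures [7].

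Matrices are real symmetric and $N\times N$ unless stated otherwise. *Invariant* means invariant in law under orthogonal conjugation. Write $\mu_H$ for the empirical eigenvalue distribution and $r(H)=(N^{-1}\operatorname{tr}H^2)^{1/2}$ for the width. The *shape* of $H$ is $\mu_{H/r(H)}$, and $\mu_0$ is the semicircle law on $[-2,2]$. Convergence of random measures is weak and in probability, as $N\to\infty$.

With a convenient unit of energy ($\alpha=N/4$ in Ref. [2]), the $q$-ensemble has density

$$
P(Q)\propto\Big(1+\frac{N}{4\lambda}\operatorname{tr}Q^2\Big)_+^{-\lambda-f/2},\qquad \lambda=\frac1{q-1}-\frac f2,\qquad f=\frac{N(N+1)}2 . \tag{1}
$$

The parameter may depend on $N$. Its range is $\lambda>0$ for $q>1$ and $\lambda<-f/2$ for $q<1$. At $q=1$, or $\lambda=\infty$, one has the GOE matrix $G$ with density proportional to $\exp(-N\operatorname{tr}G^2/4)$. For finite $\lambda$,

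$$
Q=\sqrt{|\lambda|/\xi}\;G . \tag{2}
$$

If $\lambda>0$, then $\xi$ is a Gamma$(\lambda)$ variable independent of $G$. If $\lambda<-f/2$, then $\xi$ is $N\operatorname{tr}G^2/4$ plus an independent Gamma$(|\lambda|+1-f/2)$ variable, and so is Gamma$(|\lambda|+1)$. In every case the shape of $Q$ tends to $\mu_0$.

We say that two invariant ensembles *$k$-match* if their first $k$ diagonal elements have the same joint law. Diagonalizing $S$ shows that $\operatorname{tr}SH$ then has the same law in both, for every symmetric $S$ of rank at most $k$. By the Cramér–Wold theorem they have the same $k\times k$ principal blocks. They also give the same joint law to $Hu_1,\dots,Hu_j$ for any fixed vectors, provided $2j\le k$. In particular, a 2-match reproduces the law of each whole row. A 1-match is too weak to determine the shape, as $Q_{11}$ times the identity shows.

For $\zeta=\rho e^{i\theta}$ with $0<\theta<\pi$, put

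$$
L_\mu(\zeta)=-\int\log|1-\zeta x|\,d\mu(x)\le-\log\sin\theta . \tag{3}
$$

If $u$ is uniform on the real unit sphere, the formula for the volume of an ellipsoid gives

$$
e^{NL_{\mu_H}(\zeta)}=|\det(1-\zeta H)|^{-1}=\mathbb E_u\,|u-\zeta Hu|^{-N}. \tag{4}
$$

We also use the fact that $\mu_G$ lies outside any fixed weak neighborhood of $\mu_0$ with probability at most $e^{-aN^2}$, for some $a>0$ and all large $N$ [8]. The map $(\mu,t)\mapsto L_\mu(t\zeta)$ is upper semicontinuous. Hence, for fixed $\zeta$, $T$ and $\varepsilon>0$, there is $a>0$ such that for large $N$

$$
\mathbb P\big(L_{\mu_G}(t\zeta)>L_{\mu_0}(t\zeta)+\varepsilon\ \text{ for some }t\in[0,T]\big)\le e^{-aN^2}. \tag{5}
$$

We first dispose of the range in which no example can exist. It includes all $q\le1$.

**Theorem 1.** *If $|\lambda|/N\to\infty$, the shape of every invariant $H$ that 2-matches $Q$ tends to $\mu_0$.*

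*Proof.* The mean of (4) is the same for $H$ and $Q$. For large $|\lambda|$, the scale factor in (2) differs from 1 by more than $\varepsilon$ with probability at most $2e^{-a_\varepsilon|\lambda|}$. Together with (3) and (5), this gives

$$
\mathbb E\,e^{NL_{\mu_H}(\zeta)}\le e^{NL_{\mu_0}(\zeta)+o(N)} . \tag{6}
$$

Moreover,

$$
\mathbb E\,r(H)^2=\mathbb E|Qe_1|^2=\frac{N+1}{N}\,\frac{\lambda}{\lambda-1}\to1 .
$$

The laws of $\mu_H$ are therefore tight in the Wasserstein-1 topology, in which $L_\mu(\zeta)$ is continuous. Let $\mu$ be a subsequential limit in law. Almost surely it has a finite second moment and, by (6) and Markov's inequality, satisfies $L_\mu\le L_{\mu_0}$.

Thus $h(z)=\int\log|z-x|\,d(\mu-\mu_0)(x)$ is harmonic and nonnegative in the upper half-plane, with $h(iy)=O(y^{-2})$. Harnack's inequality gives $h(iy)\ge h(i)/y$ for $y\ge1$. So $h\equiv0$ and $\mu=\mu_0$. Finally, $\mu_H\to\mu_0$ and $\mathbb E\,r(H)^2\to1$ imply $r(H)\to1$ in probability. ∎

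We turn to the remaining range, which contains every fixed $\lambda>0$ and hence the whole Lévy regime of Ref. [2].

**Theorem 2.** *For every $N\ge2$ and $\lambda>0$, the invariant ensemble $H$ in (11) below 2-matches $Q$. Suppose that $\lambda/N\to\ell\in[0,\infty)$, and put $c=1/(1+2\ell)$. Then the shape of $H$ converges, with all its moments, to a symmetric compactly supported law $\mu_c$. Its transform $s(z)=\int(z-x)^{-1}d\mu_c(x)$ satisfies*

$$
s^2=\psi-\frac{c\,\psi^3}{4+2(1-c)\psi},\qquad \psi=zs-1 . \tag{7}
$$

*The second, fourth and sixth moments of $\mu_c$ are $1$, $2$ and $5+c/4$. In particular $\mu_c\ne\mu_0$.*

*Proof.* Let $Z$ be an $N\times N$ matrix of independent standard Gaussians, with no symmetry, and let $Y=Z/\sqrt{2\xi}$. Equation (2) becomes $Q=\sqrt{\lambda/N}\,(Y+Y^T)$. The leading $2\times2$ block of $Q$ depends only on the first two columns of $Y$. Their Gram matrix $w$ has density proportional to

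$$
(\det w)^{(N-3)/2}(1+\operatorname{tr}w)^{-p},\qquad p=N+\lambda . \tag{8}
$$

For $2\times2$ matrices, $1+\operatorname{tr}w=\det(1+w)-\det w$. The binomial series therefore turns (8) into

$$
\sum_{j\ge0}\frac{(p)_j}{j!}\,(\det w)^{(N+2j-3)/2}\det(1+w)^{-p-j}, \tag{9}
$$

where $(p)_j$ is the rising factorial. Every term is positive, so (9) is a mixture. Call its index $J$. Given $w$, the variable $J$ is negative binomial, with mean

$$
\bar J=\frac{p\det w}{1+\operatorname{tr}w} \tag{10}
$$

and variance $\bar J+\bar J^2/p$.

Each term of (9) is a matrix $F$ distribution, and these extend to any size [9]. Given $J$, take independent standard $N\times N$ Wishart matrices $W_1,W_2$ with

$$
n_1=N+2J,\qquad n_2=2N+2\lambda-2
$$

degrees of freedom. Noninteger $n_2$ is allowed because $n_2>N-1$. With an independent Haar orthogonal matrix $O$, define

$$
F=W_2^{-1/2}W_1W_2^{-1/2},\qquad X=OF^{1/2},\qquad H=\sqrt{\lambda/N}\,(X+X^T). \tag{11}
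$$

The pair $(O,F)$ is invariant under simultaneous conjugation, so $H$ is invariant.

Given $J$ and $W_2$, the leading $2\times2$ block of $F$ is Wishart with $n_1$ degrees of freedom. Its covariance is the leading block of $W_2^{-1}$, which we call $D^{-1}$. The Schur complement $D$ is a standard $2\times2$ Wishart matrix with $n_2-N+2=N+2\lambda$ degrees of freedom [9]. Given $J$, the block of $F$ thus has density proportional to

$$
(\det w)^{\frac{n_1-3}2}\int_{D>0}(\det D)^{\frac{n_1+N+2\lambda-3}2}e^{-\frac12\operatorname{tr}D(1+w)}\,dD
\;\propto\;(\det w)^{\frac{n_1-3}2}\det(1+w)^{-p-J}.
$$

This is the $J$th term of (9). Hence the first two columns of $X$ and of $Y$ have the same Gram distribution. Both pairs are invariant under left multiplication by orthogonal matrices, so they have the same law. This proves the exact 2-match.

For the limit, note that $\xi/N\to\ell$ and that $2\xi w/N$ tends to the identity, both in probability. By (10) and the variance formula, $J/(N^2/4\xi)\to1$. Consequently

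$$
\frac N{n_1}\to1-c,\qquad \frac N{n_2-N}\to c,\qquad \frac{2\xi}{N}\,\frac{n_1}{n_2-N}\to1 . \tag{12}
$$

The spectra of $W_1/n_1$ and $W_2/n_2$, including their extreme eigenvalues, follow the Marchenko–Pastur law [10]. The second stays away from zero. The limits of $W_1/n_1$ and $(n_2-N)W_2^{-1}$ have $S$-transforms $1/(1+(1-c)t)$ and $1-ct$.

By asymptotic freeness [11], $\sqrt{2\xi/N}\,X$ converges in $*$-moments to an $R$-diagonal element $x$, and the $S$-transform of $x^*x$ is

$$
S(t)=\frac{1-ct}{1+(1-c)t}.
$$

For such an element, $x+x^*$ is symmetric and has even free cumulants $2\alpha_n$, where the series $\sum_n\alpha_nv^n$ is the compositional inverse of $t(1+t)S(t)$ [12]. Here

$$
t(1+t)S(t)=t-\frac{ct^3}{1+(1-c)t}.
$$

Let $\mu_c$ be the law of $(x+x^*)/\sqrt2$, which has variance one. Its free cumulants $\kappa_n$ satisfy

$$
\psi=\sum_n\kappa_ns^n=2\sum_n\alpha_n(s^2/2)^n,
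$$

which is (7). Expansion gives $\kappa_2=1$, $\kappa_4=0$ and $\kappa_6=c/4$, and the stated moments follow. ∎

Passing to subsequences, Theorems 1 and 2 show that **a 2-match forces the semicircular shape if and only if $|\lambda|/N\to\infty$**. The obstruction thus persists well beyond the Lévy regime. For $1\ll\lambda\ll N$ the elements are asymptotically Gaussian and the width is asymptotically deterministic, but the shape of (11) is still $\mu_1$.

The difference is visible at the center of the spectrum. On the imaginary axis $\psi\in[-1,0]$, so (7) makes $s$ bounded there, and $\psi\to-1$ at the origin. The central density of $\mu_c$ is therefore

$$
-\frac1\pi\operatorname{Im}s(i0)=\frac1\pi\sqrt{\frac{2+c}{2+2c}} . \tag{13}
$$

For fixed $\lambda$ this is $\sqrt3/2$ times the semicircle value.

Ensemble averaging does not remove the difference. The proof shows that $r(H)^2/(\lambda/\xi)\to1$. For fixed $\lambda$, the mean level density thus tends to the law of $\sqrt{\lambda/\xi}$ times an independent variable of law $\mu_1$, whereas Ref. [2] has $\mu_0$ in that place. These mixtures differ because $\mathbb E\,\xi^{it}=\Gamma(\lambda+it)/\Gamma(\lambda)$ never vanishes.

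The example also shows that stable elements do not make an invariant ensemble stable. At $\lambda=1/2$,

$$
\mathbb E\,e^{i\operatorname{tr}SQ}=\exp\big(-\sqrt{2\operatorname{tr}S^2/N}\,\big),
$$

so every element, row and $2\times2$ principal block of $H$ is exactly Cauchy. If $H$ were stable and $H'$ an independent copy, $(H+H')/2$ would have the law of $H$. But free cumulants add, so the sixth free cumulant of the shape of $H+H'$ tends in law to

$$
\frac14\,\frac{V^3+V'^3}{(V+V')^3}<\frac14 ,
$$

where $V,V'$ are independent copies of $\lambda/\xi$. Stability fails for all large $N$, and the defect survives in the limit.

We next show that no such example exists with four matched elements.

**Theorem 3.** *For each $N\ge4$ let $H$ be invariant, and suppose that $(H_{11},H_{22},H_{33},H_{44})$ is spherically symmetric with no atom at the origin. Then the shape of $H$ tends to $\mu_0$. In particular, this holds for every 4-match of $Q$, however $\lambda$ depends on $N$.*

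*Proof.* Let $R$ and $R_0$ be distributed as the lengths of this vector for $H$ and for $G$, and be independent of both matrices. Then $R_0H$ and $RG$ 4-match. Hence, for all nonzero vectors $u,v$,

$$
Hu/|Hv|\quad\text{and}\quad Gu/|Gv|\quad\text{have the same law.} \tag{14}
$$

Only (14) will be used. It is unaffected by rescaling, so we assume $r(H)=1$.

We first bound the norm. Take $u,v$ independent and uniform on the sphere. Given $H$, we have $|Hu|\ge\|H\|/2$ with probability at least $e^{-CN}$, and $|Hv|\le2$ with probability at least $3/4$. Thus

$$
\mathbb P(\|H\|\ge M)\le\tfrac43e^{CN}\,\mathbb P\big(|Gu|\ge \tfrac M4|Gv|\big).
$$

Each of $N|Gu|^2$ and $N|Gv|^2$ has the law of $\chi^2_{N-1}+2\chi_1^2$. The right side therefore tends to zero for a large constant $M$. With probability tending to one, $\mu_H$ lies in the compact set $\mathcal M$ of laws on $[-M,M]$ with second moment one.

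Now let $g$ have independent $\mathcal N(0,1/N)$ components and define

$$
\Phi(H)=\mathbb E_g\exp\big[NL_{\mu_H}(\zeta/|Hg|)\big].
$$

By (4) and (14), $\mathbb E\Phi(H)=\mathbb E\Phi(G)$. We fix $\theta$, take $\rho$ small but independent of $N$, and estimate the two sides.

For the GOE, $b=|Gg|$ is the geometric mean of independent variables $\chi_N^2/N$ and $(\chi^2_{N-1}+2\chi^2_1)/N$. With $I(\beta)=\beta-1-\log\beta$,

$$
\begin{aligned}
\mathbb P(b\le\beta)&\le e^{-NI(\beta)+o(N)} &&(0<\beta\le1),\\
\mathbb P(b\ge\beta)&\le e^{-NI(\beta)+o(N)} &&(1\le\beta\le3/2).
\end{aligned}
$$

The first bound is Markov's inequality for $b^{-(1-\beta)N}$, after replacing $2\chi_1^2$ by $\chi_1^2$. The second is Chernoff's bound for the arithmetic mean, which dominates $b$.

Choose $\beta_0<1$ with $I(\beta_0)\ge1-\log\sin\theta$, and divide $[\beta_0,3/2]$ into short intervals. Use (5) for $b\ge\beta_0$, and use (3) for $b<\beta_0$ and on the exceptional event in (5). This gives

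$$
\limsup_N\frac1N\log\mathbb E\Phi(G)\le\max\Big\{-1,\ \sup_{\beta\ge\beta_0}\big[L_{\mu_0}(\zeta/\beta)-I(\min(\beta,\tfrac32))\big]\Big\}. \tag{15}
$$

We have $L_{\mu_0}(\zeta)=\frac12\operatorname{Re}\zeta^2+O(\rho^4)$. For small $\rho$ the supremum thus exceeds $-1$ and is attained near $\beta=1$. Differentiation locates the maximizer at $\beta_*=1-\operatorname{Re}\zeta^2+O(\rho^4)$. Put

$$
y=(1-\beta_*)/\beta_*^2=\operatorname{Re}\zeta^2+O(\rho^4),
$$

and assume $|y|M^2\le1/2$. For $\mu\in\mathcal M$ define

$$
B_\mu=\int\frac{x^2\,d\mu}{1+yx^2},\qquad K_\mu=\frac12\int\log(1+yx^2)\,d\mu-\frac y2B_\mu,\qquad \mathcal F_\mu=L_\mu\big(\zeta/\sqrt{B_\mu}\big)-K_\mu .
$$

The Catalan recursion shows that $\beta=\int(1+yx^2)^{-1}d\mu_0$ solves $\beta=1-y\beta^2$. Hence $\beta=\beta_*$ and $B_{\mu_0}=\beta_*^2$. Integrating $dK/dy=-(y/2)\,dB/dy$ gives $K_{\mu_0}=I(\beta_*)$. The right side of (15) is therefore $\mathcal F_{\mu_0}$.

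For the lower bound, fix $H$ with $\mu_H\in\mathcal M$ and change the covariance of $g$ to $N^{-1}(1+yH^2)^{-1}$. Under the new law, $|Hg|^2$ has mean $B_{\mu_H}\in[2/3,2]$ and variance $O(1/N)$. The density of the old law with respect to the new one is

$$
\det(1+yH^2)^{-1/2}\,e^{Ny|Hg|^2/2}.
$$

Restricting to $\big||Hg|^2-B_{\mu_H}\big|\le N^{-1/3}$ gives $N^{-1}\log\Phi(H)\ge\mathcal F_{\mu_H}-o(1)$, uniformly in $H$.

The functional $\mathcal F$ is continuous on $\mathcal M$. By Markov's inequality, every subsequential limit in law $\mu$ of $\mu_H$ almost surely satisfies

$$
\mathcal F_\mu\le\mathcal F_{\mu_0} \tag{16}
$$

for all rational $\theta/\pi\in(0,1)$ and all sufficiently small rational $\rho$.

Suppose that $\mu\ne\mu_0$. Let $n$ be the order of the first moment in which they differ, and $d\neq0$ the difference. Then $n\ne2$ and $B_\mu-B_{\mu_0}=O(\rho^{n-2})$. Between these two values of $B$, the derivative of $L_{\mu_0}(\zeta/\sqrt B)$ is $-y/2+O(\rho^4)$. Therefore

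$$
\begin{aligned}
\mathcal F_\mu-\mathcal F_{\mu_0}&=\frac dn\operatorname{Re}\zeta^n-\frac12\int\log(1+yx^2)\,d(\mu-\mu_0)+O(\rho^{n+1})\\
&=\frac dn\,\rho^n\,\Theta_n(\theta)+O(\rho^{n+1}),
\end{aligned}
$$

where

$$
\Theta_n(\theta)=\begin{cases}\cos n\theta,& n\text{ odd},\\ \cos n\theta+(-\cos2\theta)^{n/2},& n\text{ even}.\end{cases}
$$

For odd $n$ this takes both signs on $(0,\pi)$. For even $n\ge4$ it is negative at $\pi/n$ and positive at $2\pi/n$. Either way (16) is contradicted, so $\mu=\mu_0$. ∎

The norm bound also gives $|He_1|/r(H)\to1$ in probability. For fixed $\lambda>0$, a 4-match of $Q$ thus has the limiting width of $Q$, and hence the mean level density found in Ref. [2].

Finally we consider stable ensembles whose level densities are the free stable laws, as in the invariant Lévy ensembles of Burda *et al.* [13]. The construction is a higher-rank version of the models of Benaych-Georges and Cabanal-Duvillard [14].

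**Theorem 4.** *Fix $k\ge1$ and $0<\sigma<2$. There are two sequences of invariant symmetric $\sigma$-stable ensembles that $k$-match for every $N\ge k$, and whose eigenvalue distributions tend to symmetric free $\sigma$-stable laws of different scales.*

*Proof.* Work first with symmetric matrices $A$ of size $m=k+1$, and put $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial A_{ij}$. The Cayley–Gårding identity [15] reads

$$
\det(\partial)\,(\det A)^t=t\big(t+\tfrac12\big)\cdots\big(t+\tfrac{m-1}2\big)(\det A)^{t-1}.
$$

Differentiation at $t=0$ shows that $\det(\partial)\log\det(z-A)$ is a nonzero multiple of $1/\det(z-A)$.

Let $\phi(x)=|x|^\sigma$, which is analytic off the origin. For nonsingular $A$, Cauchy's formula gives

$$
\operatorname{tr}\phi(A)=\frac1{2\pi i}\oint\phi(z)\,\partial_z\log\det(z-A)\,dz .
$$

Apply $\det(\partial)$ and integrate by parts in $z$. The result is a nonzero multiple of the divided difference of $\phi'$ at the eigenvalues of $A$. It cannot vanish identically, because $\phi'$ does not agree with a polynomial on $\mathbb R\setminus\{0\}$.

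There is consequently a smooth compactly supported function $\eta$ such that $\omega=\det(\partial)\eta$ satisfies

$$
\int\omega(A)\operatorname{tr}|A|^\sigma\,dA\ne0 .
$$

The Fourier transform of $\omega$ vanishes on singular matrices, including zero. Its positive and negative parts, once normalized, are thus two compactly supported laws for $A$. They give the same distribution to $\operatorname{tr}TA$ for every singular symmetric $T$, but different values to $\Lambda=\mathbb E\operatorname{tr}|A|^\sigma$.

For each of the two laws, form

$$
H=\sum_j\epsilon_j\,\Gamma_j^{-1/\sigma}\,U_jA_jU_j^T . \tag{17}
$$

Here $\Gamma_j$ are the points of a Poisson process of rate $N$ on $(0,\infty)$, $\epsilon_j$ are fair signs, and $A_j$ are copies of $A$. The $U_j$ are $N\times m$ matrices with $\mathcal N(0,1/N)$ elements, and all these variables are independent. This LePage series converges to a symmetric $\sigma$-stable matrix [16], which is invariant. If $S$ has rank at most $k$, then $U_j^TSU_j$ is singular. Hence $\operatorname{tr}SH$ has the same law in both ensembles, and they $k$-match.

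Diagonalizing the $A_j$ writes (17) as $\sum_i\tau_ig_ig_i^T$, with independent Gaussian vectors $g_i$. By the Marchenko–Pastur theorem [10], the spectrum of the part with $\delta<\Gamma_j<1/\delta$ tends to a compound free Poisson law. Its Lévy measure is the limit of $N^{-1}\sum_i\delta_{\tau_i}$ over those terms.

The part with $\Gamma_j\le\delta$ has mean rank at most $m\delta N$. The part with $\Gamma_j\ge1/\delta$ has mean squared Hilbert–Schmidt norm $O(N\delta^{2/\sigma-1})$. By interlacing and the Hoffman–Wielandt inequality, both are negligible as $\delta\to0$.

The limit of $\mu_H$ is therefore the symmetric freely infinitely divisible law, without semicircular part, whose Lévy measure gives mass $\Lambda x^{-\sigma}$ to $\{|\tau|>x\}$ [17]. This is the free stable law with scale proportional to $\Lambda^{1/\sigma}$, and the two values of $\Lambda$ differ. ∎

To summarize, the exact law of two diagonal elements of the $q$-ensemble forces its semicircular shape, among invariant ensembles, precisely when $|\lambda|/N\to\infty$. Otherwise the ensemble (11) is a counterexample, and it shows that exactly Cauchy elements do not imply stability. Four diagonal elements suffice throughout the family. Among general invariant stable ensembles, no fixed number does.

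Whether three diagonal elements suffice for $\lambda=O(N)$ is not settled here. The results concern the level density only, and the spacing and gap distributions of (11) remain to be determined.
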